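\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\id}{id}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Lt}{\widetilde L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Complexity of regularized preconditioned Newton methods:\\ A short proof by the least shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bodard and Patrinos showed that a regularized Newton method with isotropic nonlinear preconditioning is well defined and has iteration complexity $\cO(\varepsilon^{-3/2})$ when only the preconditioned Hessian is Lipschitz continuous. We prove this result in about a page, under the same assumptions. The main simplification is to obtain the step from the least admissible shift of the Hessian, which makes the generalized eigendecomposition, the secular equation and its case analysis unnecessary. The rate is then read off from one inequality, with a constant that is never larger than the original one. Separately, we prove the complexity theorem for the adaptive, inexact variant. Its original proof uses a decrease estimate that can fail for inexact steps; we show that the theorem nevertheless holds as stated.
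\end{abstract}

\tableofcontents

\section{Introduction}

This note concerns the problem
\begin{equation}\tag{P}
  \minimize_{x\in\R^n} f(x),
\end{equation}
with $f\in\cC^2(\R^n)$ bounded below and not necessarily convex. A convex \emph{reference function} $\phi$ with conjugate $\phi^*$ determines a \emph{preconditioned gradient} and its Jacobian, the \emph{preconditioned Hessian}:
\[
  g(x):=\nabla\phi^*(\nabla f(x)),\qquad
  H(x):=\nabla^2\phi^*(\nabla f(x))\nabla^2 f(x).
\]
Bodard and Patrinos \cite{BP} look for a zero of $g$ by taking steps $x^{k+1}=x^k+s^k$ with
\begin{equation}\label{eq:rpn}\tag{RPN}
  H(x^k)s^k+\sigma\|s^k\|s^k=-g(x^k),
\end{equation}
subject to a semidefiniteness condition. Their main complexity theorem \cite[Theorem 3.6]{BP} says that $\|g(x^k)\|\le\varepsilon$ is reached in $\cO(\varepsilon^{-3/2})$ iterations if $\phi$ is isotropic and $H$ is Lipschitz continuous.

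A complete proof must show that the steps exist and that they make progress. In classical cubic regularization the steps exist because they minimize a coercive model. No such model is available here in general \cite[Remark 3.1]{BP}, and existence is the longest part of the argument in \cite{BP}. It involves diagonalizing a matrix pencil, proving two auxiliary lemmas, estimating a secular function through the Gram matrix of the eigenvectors, and examining its limits in three cases, the last of which splits again.

\paragraph{Contributions} The note contains three proofs.
\begin{itemize}
\item We replace the spectral analysis by an extremal choice: relax the equation linking the shift to the step length to an inequality, and take the least feasible shift (Theorem~\ref{thm:exist}).
\item We derive the rate from one vector inequality, with no intermediate lemmas and no formula for $\nabla^2\phi^*$ (Theorem~\ref{thm:rate}). This part condenses the descent argument of \cite{BP}, and gains a factor $\sigma/L_H\ge1$ in the bound. Appendices~\ref{app:exist} and~\ref{app:rate} form the entire proof of the main theorem.
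\item We prove the adaptive theorem \cite[Theorem 3.7]{BP} without changing the algorithm or the assumptions (Theorem~\ref{thm:adaptive}). This closes a gap concerning inexact steps, and is not needed for the main theorem.
\end{itemize}
The results of \cite[\S2]{BP} on the unregularized method are not discussed.

\paragraph{Notation} Vectors carry the Euclidean norm and matrices the spectral norm. We write $B^\dagger$ for the Moore--Penrose inverse, so that $B^\dagger b$ is the solution of least norm of a consistent system $Bs=b$. The initial gap is $\Delta:=f(x^0)-\inf f$.

\subsection{Related work}

\paragraph{Nonlinear preconditioning} Gradient methods driven by $g$ are studied in \cite{Maddison,OQLP}. The setting and both algorithms below come from \cite{BP}, which contains the only earlier analysis of them that we know. So does the idea of writing $\nabla f$ as a positive multiple of $g$ and integrating along the step.

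\paragraph{Regularized Newton methods} The pairing of a cubic decrease of $f$ with a quadratic bound on the next gradient is due to Nesterov and Polyak \cite{NP}. Adaptive regularization and the way we count rejected steps follow Cartis, Gould and Toint \cite{CGT}. Lengthening a step along a null vector is the classical treatment of the hard case of the trust-region subproblem; see Mor\'e and Sorensen \cite{MS}.

\paragraph{Inexact steps} Analyses of inexact methods commonly impose descent explicitly. Curtis, Robinson and Samadi \cite{CRS} require a model decrease, and Marumo and Takeda \cite[\S3]{MT} require $\ip{\nabla f(x^k)}{s^k}\le0$. The adaptive algorithm of \cite{BP} has neither requirement. To analyze it we use the standard descent along negative curvature (see, e.g., \cite{RW}) and a bound on the step length analogous to \cite[Lemma 2]{FMT}.

\subsection{Properties of the reference function}

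The following hypotheses, taken from \cite[Assumptions 1.1, 2.2 and 3.3]{BP}, are in force throughout.

\begin{assumption}\label{as:phi}
The function $\phi=h(\|\cdot\|):\R^n\to\R\cup\{+\infty\}$ is proper, lsc and $\mu$-strongly convex, with $\phi(0)=0$. It is $\cC^2$ on $\Omega:=\intr\dom\phi\ne\emptyset$, and $\|\nabla\phi\|\to\infty$ at each boundary point of $\Omega$. For some $\Lt>0$, one has $y/{h^*}'(y)\ge\Lt$ for all $y>0$.
\end{assumption}

\begin{assumption}\label{as:lip}
The map $H$ is $L_H$-Lipschitz continuous on $\R^n$.
\end{assumption}

By Legendre duality \cite[Theorem 26.5]{Rock}, $\nabla\phi:\Omega\to\R^n$ is a bijection with inverse $\nabla\phi^*$, and this inverse is $\cC^1$ because $\nabla^2\phi\succeq\mu\id$. Thus $g$ takes values in $\Omega$ and $\nabla\phi(g(x))=\nabla f(x)$. Differentiation gives
\[
  M(x)H(x)=\nabla^2f(x),\qquad\text{where}\quad M(x):=\nabla^2\phi(g(x))\succeq\mu\id.
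\]
By isotropy, $\nabla\phi(0)=0$ and $\nabla\phi(w)=h'(\|w\|)w/\|w\|$ for $w\ne0$. This formula and its derivative along the ray through $w=g(x)$ yield
\begin{equation}\label{eq:radial}
  \nabla f(x)=\nu(x)g(x),\qquad M(x)g(x)=m(x)g(x),
  \qquad \nu(x)\ge\Lt,\quad m(x)\ge\mu.
\end{equation}
Here $m=h''(\|g\|)$ and $\nu=h'(\|g\|)/\|g\|$, which equals $y/{h^*}'(y)$ at $y=h'(\|g\|)$. Where $g=0$ we put $\nu=\Lt$. Finally, integrating $H$ along a segment gives the usual Taylor bound
\begin{equation}\label{eq:taylor}
  \|g(x+s)-g(x)-H(x)s\|\le\tfrac12L_H\|s\|^2,\qquad x,s\in\R^n.
\end{equation}

\section{Regularization}

Write $g^k:=g(x^k)$ and $M_k:=M(x^k)$. Algorithm~\ref{alg:fixed} is \cite[Algorithm 2]{BP}. Since $M_kH(x^k)=\nabla^2f(x^k)$, its steps satisfy \eqref{eq:rpn}.

\begin{algorithm}[ht]
\caption{Regularized preconditioned Newton method \cite{BP}}\label{alg:fixed}
\begin{algorithmic}[1]
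\REQUIRE $x^0\in\R^n$ and $\sigma>0$ with $\sigma\ge L_H$
\FOR{$k=0,1,\dots$}
\STATE Choose any $(s^k,\lambda_k)$ with
\[
 (\nabla^2f(x^k)+\lambda_kM_k)s^k=-M_kg^k,\quad
 \nabla^2f(x^k)+\lambda_kM_k\succeq0,\quad
 \lambda_k=\sigma\|s^k\|.
\]
\STATE $x^{k+1}=x^k+s^k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Well-definedness of the subproblem}

The first result recovers \cite[Theorem 3.2]{BP}, including the form of the solution.

\begin{theorem}\label{thm:exist}
Let $A,M\in\R^{n\times n}$ be symmetric with $M\succ0$, let $g\in\R^n$ and $\sigma>0$, and put $B_\lambda:=A+\lambda M$. Then some pair $(s,\lambda)$ satisfies
\begin{equation}\label{eq:sub}
  B_\lambda s=-Mg,\qquad B_\lambda\succeq0,\qquad \sigma\|s\|=\lambda.
\end{equation}
With $\xi_1:=\min_{v\ne0}\ip{Av}{v}/\ip{Mv}{v}$, the pair can be chosen so that either
\begin{enumerate}
\item[\rm(i)] $\lambda>-\xi_1$ and $s=-B_\lambda^{-1}Mg$; or
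\item[\rm(ii)] $\lambda=-\xi_1$ and $s=-B_\lambda^\dagger Mg+\alpha v$, where $\alpha\in\R$, $v\ne0$ and $Av=\xi_1Mv$.
\end{enumerate}
\end{theorem}

The proof relaxes the last condition in \eqref{eq:sub} to $\sigma\|s\|\le\lambda$ and minimizes $\lambda$. Only two things can prevent $\lambda$ from decreasing: the relaxed inequality is tight, or $B_\lambda$ is singular. Either one produces a solution.

\subsection{Convergence analysis}

Along a step, $g$ stays close to the straight line from $g^k$ to $-\sigma\|s^k\|s^k$. This one fact, inequality \eqref{eq:line} below, controls both the next gradient and the decrease of $f$.

\begin{theorem}[Main theorem]\label{thm:rate}
Under Assumptions~\ref{as:phi} and~\ref{as:lip}, Algorithm~\ref{alg:fixed} is well defined, and each of its runs satisfies
\begin{equation}\label{eq:sum}
  \sum_{k\ge1}\|g(x^k)\|^{3/2}\le\frac{6\sqrt\sigma\,\Delta}{\Lt}.
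\end{equation}
In particular, for every $\varepsilon>0$ one has $\|\nabla\phi^*(\nabla f(x^K))\|\le\varepsilon$ for some
\begin{equation}\label{eq:K}
  K\le\left\lceil\frac{6\sqrt\sigma\,\Delta}{\Lt\,\varepsilon^{3/2}}\right\rceil.
\end{equation}
\end{theorem}

\begin{remark}[Comparison of the bounds]
In \cite[Theorem 3.6]{BP}, the factor $\sqrt\sigma$ is replaced by $\sigma^{3/2}/L_H\ge\sqrt\sigma$. The rounding is left implicit there, as the proof counts the iterations that miss the tolerance. It cannot be dropped: for $\phi(x)=x^2/2$, $f(x)=qx^2/2$, $x^0=2\varepsilon/q$ and $\sigma=L_H=\Lt=1$, at least one step is needed, while $\Delta\to0$ as $q\to\infty$.
\end{remark}

\subsection{Adaptive regularization}

Algorithm~\ref{alg:adaptive} is \cite[Algorithm 3]{BP}. It does not use $L_H$, and it tolerates a residual $z^k$. Theorem~\ref{thm:exist} supplies a valid step with $z^k=0$. The ratio $\rho_k$ is defined, because $s^k=0$ would force $g^k=0$.

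\begin{algorithm}[ht]
\caption{Adaptive, inexact variant \cite{BP}}\label{alg:adaptive}
\begin{algorithmic}[1]
\REQUIRE $x^0\in\R^n$, $\sigma_0\ge\sigma_{\min}>0$, $\theta\ge0$, $0<\eta_1\le\eta_2<1$, $0<\gamma_1<1<\gamma_2<\gamma_3$
\FOR{$k=0,1,\dots$, as long as $g^k\ne0$,}
\STATE Choose any $(s^k,\lambda_k,z^k)$ with $\lambda_k=\sigma_k\|s^k\|$, $\|z^k\|\le\frac12\theta\|s^k\|^2$ and
\[
 (\nabla^2f(x^k)+\lambda_kM_k)s^k=M_k(z^k-g^k),\qquad
 \nabla^2f(x^k)+\lambda_kM_k\succeq0.
\]
\STATE $\rho_k=\bigl(f(x^k)-f(x^k+s^k)\bigr)\big/\bigl(\frac14\Lt\sigma_k\|s^k\|^3\bigr)$
\STATE If $\rho_k\ge\eta_1$, accept the step: $x^{k+1}=x^k+s^k$. Otherwise $x^{k+1}=x^k$.
\STATE Choose
\[
 \sigma_{k+1}\in\begin{cases}
 [\max\{\sigma_{\min},\gamma_1\sigma_k\},\sigma_k]&\text{if }\rho_k\ge\eta_2,\\
 [\sigma_k,\gamma_2\sigma_k]&\text{if }\eta_1\le\rho_k<\eta_2,\\
 [\gamma_2\sigma_k,\gamma_3\sigma_k]&\text{if }\rho_k<\eta_1.
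 \end{cases}
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:adaptive}
Under Assumptions~\ref{as:phi} and~\ref{as:lip}, there are $C_1,C_2>0$ such that, for every $\varepsilon>0$, each run of Algorithm~\ref{alg:adaptive} has $\|g(x^K)\|\le\varepsilon$ for some
\[
  K\le C_1\varepsilon^{-3/2}+C_2.
\]
The constants depend only on $\phi$, $\Lt$, $L_H$, $\Delta$, $\|g^0\|$ and the parameters of the algorithm.
\end{theorem}

The proof in \cite{BP} uses $\ip{g^k}{s^k}\le0$. This holds for exact steps but can fail when $\theta>0$, and the decrease estimate \cite[Lemma C.3]{BP} then fails too (Example~\ref{ex:ascent}). We show that steps with $\ip{g^k}{s^k}>0$ are still accepted once $\sigma_k$ exceeds a larger threshold, which does not depend on $\varepsilon$.

\section{Conclusion}

The complexity theorem of Bodard and Patrinos follows from one compactness argument and one Taylor estimate. Isotropy enters its proof only through \eqref{eq:radial}, that is, through the fact that $g$, $Mg$ and $\nabla f$ point in the same direction. Separable reference functions lack this property in general, and the argument given here does not cover them.

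\appendix

\section{Proofs for fixed regularization}

\subsection{Proof of Theorem~\ref{thm:exist}}\label{app:exist}

\begin{proof}
Call $(s,\lambda)$ \emph{admissible} if
\[
  B_\lambda s=-Mg,\qquad B_\lambda\succeq0,\qquad \sigma\|s\|\le\lambda.
\]
Admissible pairs exist, since $B_\lambda\succ0$ for large $\lambda$ and $B_\lambda^{-1}Mg\to0$ as $\lambda\to\infty$. Those with $\lambda$ at most a given number form a compact set. Hence there is an admissible pair $(s,\lambda)$ with least $\lambda$.

If $B_\lambda\succ0$, that is, $\lambda>-\xi_1$, then $\sigma\|s\|=\lambda$. Otherwise, by continuity, $(-B_{\lambda'}^{-1}Mg,\lambda')$ would be admissible for $\lambda'$ slightly below $\lambda$. This is (i).

If $B_\lambda$ is singular, that is, $\lambda=-\xi_1$, take $v\ne0$ with $B_\lambda v=0$. All vectors $-B_\lambda^\dagger Mg+\alpha v$ solve the linear system. Their norm is at most $\|s\|\le\lambda/\sigma$ at $\alpha=0$ and is unbounded in $\alpha$, so it equals $\lambda/\sigma$ for some $\alpha$. This is (ii).
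\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

\begin{proof}
The steps exist by Theorem~\ref{thm:exist}. Fix $k$ and write $x=x^k$, $s=s^k$, $r=\|s\|$. By \eqref{eq:radial},
\begin{equation}\label{eq:sign}
  m(x)\ip{g(x)}{s}=\ip{M_kg^k}{s}=-\ip{(\nabla^2f(x)+\lambda_kM_k)s}{s}\le0.
\end{equation}
Apply \eqref{eq:taylor} to the step $ts$, substitute \eqref{eq:rpn}, and use $L_H\le\sigma$:
\begin{equation}\label{eq:line}
  \bigl\|g(x+ts)-(1-t)g(x)+t\sigma rs\bigr\|\le\tfrac12\sigma t^2r^2,\qquad 0\le t\le1.
\end{equation}
Pairing with $s$ and using \eqref{eq:sign} gives $\ip{g(x+ts)}{s}\le-(t-\frac12t^2)\sigma r^3\le0$. Since $\nabla f=\nu g$ with $\nu\ge\Lt$,
\[
  f(x^k)-f(x^{k+1})=-\int_0^1\ip{\nabla f(x+ts)}{s}\,\mathrm dt
  \ge\Lt\sigma r^3\int_0^1\bigl(t-\tfrac12t^2\bigr)\,\mathrm dt=\tfrac13\Lt\sigma r^3.
\]
At $t=1$, \eqref{eq:line} gives $\|g(x^{k+1})\|\le\frac32\sigma r^2$. As $(3/2)^{3/2}<2$,
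\[
  \|g(x^{k+1})\|^{3/2}\le2\sigma^{3/2}r^3\le\frac{6\sqrt\sigma}{\Lt}\bigl(f(x^k)-f(x^{k+1})\bigr).
\]
Summing over $k$ proves \eqref{eq:sum}. Let $N$ be the right-hand side of \eqref{eq:K}. If $N\ge1$, the least of the first $N$ terms in \eqref{eq:sum} is at most $\varepsilon^{3/2}$. If $N=0$, then $x^0$ minimizes $f$ and $g(x^0)=0$.
\end{proof}

\section{Proofs for adaptive regularization}

\subsection{An inexact step need not be a descent direction}

\begin{example}\label{ex:ascent}
Let $n=1$, $\phi(x)=\frac12x^2$ and $f(x)=2x-\frac52x^2+\frac16|x|^3$, so that $\Lt=L_H=1$. Take $x^0=0$, $\theta=4$ and $\sigma_0=L_H+\theta=5$. Then $(s^0,\lambda_0,z^0)=(1,5,2)$ is a valid choice in Algorithm~\ref{alg:adaptive}, and $g^0s^0=2>0$. The decrease is $f(0)-f(1)=\frac13$, whereas \cite[Lemma C.3]{BP} asserts at least $\frac14\Lt\sigma_0|s^0|^3=\frac54$.
\end{example}

\subsection{Proof of Theorem~\ref{thm:adaptive}}

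\begin{proof}
Enlarging $L_H$ if necessary, assume $L_H>0$. Put $a:=\frac12(L_H+\theta)$ and $\beta:=\frac14\eta_1\Lt$. All constants below depend only on the quantities listed in the theorem. Fix an iteration, omit its index, and write $g=g(x)$, $H=H(x)$, $r=\|s\|>0$. Then $f(x)\le f(x^0)$, $\sigma\ge\sigma_{\min}$, and
\begin{equation}\label{eq:inexact}
  Hs+\sigma rs=z-g.
\end{equation}
By \eqref{eq:taylor}, inequality \eqref{eq:line} now holds with right-hand side $\frac12(L_Ht^2+\theta t)r^2\le atr^2$. Hence, for $0\le t\le1$,
\begin{align}
  \ip{g(x+ts)}{s}&\le(1-t)\ip{g}{s}-t(\sigma-a)r^3,\label{eq:slope}\\
  \|g(x+ts)\|&\le(1-t)\|g\|+t(\sigma+a)r^2.\label{eq:size}
\end{align}
Steps 1--4 produce a constant $\bar\sigma$ such that $\sigma\ge\bar\sigma$ implies $\rho\ge1$.

\medskip\noindent\textbf{Step 1: Descent directions.}
If $\ip{g}{s}\le0$ and $\sigma\ge2a$, the right-hand side of \eqref{eq:slope} is at most $-\frac12t\sigma r^3$. Multiplying by $\nu\ge\Lt$ and integrating gives $\rho\ge1$. When $\theta=0$, \eqref{eq:sign} shows that $\ip{g}{s}\le0$ always holds, and Steps 2--4 can be skipped.

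\medskip\noindent\textbf{Step 2: The curvature is bounded below.}
Let $u$ be a unit vector with $\ip{Hu}{u}=-L_Hd<0$, its sign chosen so that $\ip{g}{u}\le0$. By \eqref{eq:taylor},
\[
  \ip{g(x+\tau u)}{u}\le-L_H\bigl(d\tau-\tfrac12\tau^2\bigr)\le0,\qquad0\le\tau\le d.
\]
Integrating as before, $\Delta\ge f(x)-f(x+du)\ge\frac13\Lt L_Hd^3$. Thus $\ip{Hu}{u}\ge-c$ for all unit vectors $u$, where $c:=(3L_H^2\Delta/\Lt)^{1/3}$. Pairing \eqref{eq:inexact} with $s/r$ now gives
\begin{equation}\label{eq:length}
  (\sigma-a)r^2\le cr-\ip{g}{s}/r.
\end{equation}

\medskip\noindent\textbf{Step 3: The sequence $(g^k)$ is bounded.}
An accepted step has $\beta\sigma r^3\le f(x)-f(x+s)\le\Delta$, so $r\le R:=(\Delta/(\beta\sigma_{\min}))^{1/3}$. For $g^+:=g(x+s)$, \eqref{eq:size} and \eqref{eq:length} give
\[
  \|g^+\|\le(1+a/\sigma_{\min})\,\sigma r^2,\qquad
  \|g^+\|-\|g\|\le cr+2ar^2\le(c+2aR)\,r.
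\]
Therefore, with $C:=2(1+a/\sigma_{\min})(c+2aR)/\beta$,
\[
  \|g^+\|^2-\|g\|^2\le2\|g^+\|\bigl(\|g^+\|-\|g\|\bigr)\le C\bigl(f(x)-f(x+s)\bigr).
\]
Summing over accepted steps yields $\|g^k\|\le G:=(\|g^0\|^2+C\Delta)^{1/2}$ for all $k$.

\medskip\noindent\textbf{Step 4: Ascent directions.}
Let $\ip{g}{s}>0$ and $\sigma\ge2a$. By \eqref{eq:length}, $r\le2c/\sigma$, and so $(\sigma+a)r^2\le6c^2/\sigma$. By \eqref{eq:size},
\begin{equation}\label{eq:segment}
  \|g(x+ts)\|\le\max\{\|g\|,\,6c^2/\sigma\},\qquad0\le t\le1.
\end{equation}
The set $\Omega$ is either $\R^n$ or an open ball about $0$ of some radius $b$. In the first case, the bound \eqref{eq:segment} is at most $G+1$ for large $\sigma$. In the second case $\|g(\cdot)\|<b$ everywhere, so \eqref{eq:taylor} applied to unit vectors gives the Landau-type bound $\|H\|\le2b+\frac12L_H$. Then \eqref{eq:inexact} gives
\[
  \|g\|\le\|H\|r+(\sigma+a)r^2\le\frac{c(4b+L_H)+6c^2}{\sigma},
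\]
and the bound \eqref{eq:segment} is at most $b/2$ for large $\sigma$. In both cases there are a constant $\hat\sigma\ge2a$ and a fixed compact ball $D\subset\Omega$ about $0$ such that $g(x+ts)\in D$ for all $t\in[0,1]$ whenever $\sigma\ge\hat\sigma$.

Assume $\sigma\ge\hat\sigma$, and let $\Lambda:=\max_D\|\nabla^2\phi\|$. Since $\|\nabla\phi(w)\|\le\Lambda\|w\|$ on $D$, we have $\Lt\le\nu\le\Lambda$ along the step. The semidefiniteness condition and \eqref{eq:radial} give
\[
  \mu\ip{g}{s}\le\ip{M(x)g}{s}\le\ip{M(x)z}{s}\le\tfrac12\Lambda\theta r^3.
\]
Multiply \eqref{eq:slope} by $\nu(x+ts)$, using $\nu\le\Lambda$ on the first term and $\nu\ge\Lt$ on the second, and integrate:
\[
  f(x)-f(x+s)\ge\Bigl(\frac{\Lt(\sigma-a)}{2}-\frac{\Lambda^2\theta}{2\mu}\Bigr)r^3.
\]
Hence $\rho\ge1$ if $\sigma\ge\bar\sigma:=\max\{\hat\sigma,\,2a+2\Lambda^2\theta/(\mu\Lt)\}$. By Step 1, this threshold also serves for descent directions.

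\medskip\noindent\textbf{Step 5: Counting.}
The parameter does not increase when $\sigma_k\ge\bar\sigma$, so $\sigma_k\le\sigma_{\max}:=\max\{\sigma_0,\gamma_3\bar\sigma\}$ for all $k$. Suppose that $\|g^k\|>\varepsilon$ for $0\le k\le N$, and that $S$ of the first $N$ steps are accepted. Each of these has $(\sigma_{\max}+a)r^2>\varepsilon$ by \eqref{eq:size}, and lowers $f$ by at least $\beta\sigma_{\min}r^3$. The update rule also gives $\sigma_0\gamma_1^S\gamma_2^{N-S}\le\sigma_N\le\sigma_{\max}$. Consequently
\[
  S\le\frac{(\sigma_{\max}+a)^{3/2}\Delta}{\beta\sigma_{\min}\,\varepsilon^{3/2}},\qquad
  N\le\Bigl(1+\frac{|\log\gamma_1|}{\log\gamma_2}\Bigr)S+\frac{\log(\sigma_{\max}/\sigma_0)}{\log\gamma_2}.
\]
The first index $K$ with $\|g^K\|\le\varepsilon$ exceeds the resulting bound on $N$ by at most one.
\end{proof}

\end{document}
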